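# Constant Regret and the Slowest Unbounded Regret for Blackwell Approachability of a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the regret of a Blackwell approachability instance can be. Payoffs are biaffine with values in $\mathbb R^d$, the player's action set is compact and convex, the adversary's is a polytope, and the target is a single point.

- We characterize the instances with constant regret: they are those in which every *lexicographic* halfspace is satisfiable. This is decidable for finite games with rational payoffs.
- We show that regret can tend to infinity extremely slowly. In a finite game in $\mathbb R^3$ with 21 adversary actions, the time needed to force regret $n$ is finite but exceeds every primitive recursive function of $n$. As the dimension grows, such times outgrow every provably total function of Peano arithmetic.
- We prove a matching bound in every dimension $d\ge2$, for semialgebraic action sets. Together with the examples, it identifies the slowest unbounded regret in dimension $d$ with the Hardy hierarchy below a tower of $d$ copies of $\omega$.

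Consequently, a true statement that the regret of certain explicit finite games is unbounded cannot be proved in Peano arithmetic. For polyhedral targets, the characterization holds for regret measured on all time intervals. In that setting it also determines when a sublinear first-order regret bound exists.

## 1 Introduction

*Blackwell approachability* [7] is a general model of online decisions with several objectives. An instance $(\mathcal X,\mathcal Y,u,\mathcal S)$ consists of convex action sets $\mathcal X,\mathcal Y$, a biaffine payoff $u:\mathcal X\times\mathcal Y\to\mathbb R^d$, and a closed convex target $\mathcal S$. In round $t$ the player picks $p_t\in\mathcal X$ and the adversary answers with $y_t\in\mathcal Y$. Write $x_t=\sum_{r\le t}u(p_r,y_r)$. A set $P$ is *satisfied* by $p$ if $u(p,y)\in P$ for all $y$. Blackwell showed that the player can make $x_T/T$ approach $\mathcal S$ exactly when every halfspace containing $\mathcal S$ is satisfiable. The distance is then $O(1/\sqrt T)$.

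Applications can require more than this worst-case rate. Harvey, Liaw and Soma [14] improved online submodular maximization by proving a *first-order* bound for one Blackwell instance. Such a bound depends on accumulated payoffs instead of the horizon. They remarked that they knew no other Blackwell problems with similar bounds. A first-order bound gives constant regret whenever the accumulated quantity vanishes, which leads to two basic questions. When is the regret of an instance independent of the horizon? If it is not, how weak can the dependence be?

Throughout, $\mathcal X$ is compact and convex and $\mathcal Y$ is a polytope. We call the instance *finite* if $\mathcal X$ is also a polytope, as in a finite game with mixed actions and expected payoffs. Until Section 6 the target is $\mathcal S=\{0\}$. The *minimax regret* and the *escape time* are

$$
R(T):=\min_{\text{player}}\ \max_{y_1,\dots,y_T}\ \max_{t\le T}\|x_t\|_\infty,
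\qquad
\tau(n):=\min\{T:R(T)>n\}.
$$

Slowly growing regret thus corresponds to rapidly growing escape time.

### 1.1 Our contribution

We answer both questions for point targets; see Table 1. Let $\omega_d$ be a tower of $d$ copies of $\omega$. Let $\mathcal F_d$ be the class of functions eventually bounded by a Hardy function $H_\alpha$ with $\alpha<\omega_d$, as defined in Section 2. The class $\mathcal F_2$ consists of the functions with a primitive recursive bound, and $\mathcal F_3$ contains Ackermann's function.

Table 1: Known results and our results for finite instances with target $\{0\}\subset\mathbb R^d$, $d\ge2$.

| question | known results | **our results** |
|---|---|---|
| When is $R(T)=O(1)$? | a sufficient condition [18, 20] | necessary and sufficient condition, Theorem 3.1 |
| How large can a finite $\tau$ be? | — | above any given $F\in\mathcal F_d$, Theorem 4.1 |
| What if $R$ is unbounded? | $R(T)=\Omega(\sqrt T)$ under a nondegeneracy assumption [20] | always $\tau\in\mathcal F_d$, Theorem 5.1 |

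These theorems have three further consequences.

- Peano arithmetic cannot prove that all games in an explicit family have unbounded regret, although they do (Corollary 4.6).
- For polyhedral targets and regret on all intervals, we characterize the existence of constant bounds and of sublinear first-order bounds (Corollaries 6.1 and 6.2).
- The same slow growth occurs for the values of finite repeated games with incomplete information and $d$ states (Corollary 6.3).

We do not characterize constant regret on *initial segments* for general polyhedral targets. Remark 6.4 shows that the answer there must be different.

### 1.2 Technical overview

**Constant regret** Bounded regret yields a compact set in which the player can stay forever. At the lexicographic maximum of this set, she must have an action with no lexicographically positive payoff. Conversely, the space of lexicographic orders is compact, so finitely many actions handle all of them.

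**Slow growth** In our games the player offers a bounded list of moves. Each move gains in some coordinate and may lose a little in earlier ones. The gain of the next move must be comparable to that loss, and the last move may lose nothing in earlier coordinates. Some move is therefore lexicographically positive, and regret is unbounded. To survive for a long time, the player must connect scale $1$ to a tiny scale using few moves. We arrange the scales in a tree and show that one extra coordinate reduces the problem for the whole tree to the problem for its root paths. This exponentiates an ordinal once per dimension.

**The matching bound** We replace the lexicographic maximum by a point that is approximately maximal at many separated scales. The first coordinate can be maximized exactly. Each further coordinate needs a finitary convergence argument for a monotone sequence, which again costs one ordinal exponentiation.

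### 1.3 Related work

Abernethy et al. [1] related approachability to online linear optimization. Harvey et al. [14] applied their reduction to the balance subproblem of Roughgarden and Wang [19]. Perchet and Mannor [18] gave conditions for fast and slow convergence, including rate $1/T$ for polytopes approachable with finitely many pure actions.

The closest work is that of Sandomirskiy [20] on repeated games with incomplete information [3, 22]. For almost-fair games, he proved bounded values when finitely many mixed actions suffice in the non-revealing games. He proved $\sqrt T$ growth in the opposite case under a uniqueness assumption, and expected his sufficient condition to be a criterion. The implication (iii)$\Rightarrow$(i) of Theorem 3.1 is due to [18, 20]. We prove the converse for point targets.

Lexicographic halfspaces appear as *perfect halfspaces* in the theory of turn-based energy games [10, 15], and zonotopes are classical in balancing games [5]. Our ordinal arguments use the large sets of Ketonen and Solovay [16] and the replacement rule behind the hydra game [17]. Lemma 5.3 is a form of the finite convergence principle [21]. Its nested use is analogous to Avigad's update procedures [4]. Covering a range by few intervals is a known source of inverse-Ackermann bounds [2].

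Fusible numbers [11] give another elementary statement unprovable in Peano arithmetic. An independence result in learning theory appears in [6], but it concerns set theory and infinite domains.

### 1.4 Organization

Section 2 fixes notation, and Section 3 characterizes constant regret. Sections 4 and 5 give the slow instances and the matching bound. Section 6 treats polyhedral targets. The appendices contain cited facts and the proofs for Section 6.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $e_i$ denotes the $i$th unit vector. A vector is *lexicographically positive* if its first nonzero coordinate is positive. Given an ordered basis of $\mathbb R^d$, the vectors that are not lexicographically positive in that basis form a *perfect halfspace*. In particular, it contains $0$.

**Safe sets.** For $W\ge0$, define

$$
K_0=[-W,W]^d,\qquad
K_{T+1}=\{x\in K_0:\exists p\in\mathcal X\ \forall y\in\mathcal Y,\ x+u(p,y)\in K_T\}. \tag{2.1}
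$$

By induction, these sets are compact, convex and decreasing. Moreover, $R(T)\le W$ if and only if $0\in K_T$. By convexity, it suffices to consider adversaries who play vertices of $\mathcal Y$. We label the vertices $1,\dots,m$.

**Ordinals.** Put $\omega_0(q)=q$, $\omega_{r+1}(q)=\omega^{\omega_r(q)}$, and $\omega_d=\omega_d(1)$. Thus $\omega_d=\sup_{q\in\mathbb N}\omega_{d-1}(q)$. All our ordinals lie below $\varepsilon_0=\sup_d\omega_d$.

Write $\alpha>0$ in Cantor normal form as a nonincreasing sum of powers of $\omega$, and let $\alpha=\gamma+\omega^\beta$ display the last term. Define $0[k]=0$ and

$$
\alpha[k]=
\begin{cases}
\gamma&\text{if }\beta=0,\\
\gamma+\omega^{\beta[k]}\cdot k&\text{if $\beta$ is a successor},\\
\gamma+\omega^{\beta[k]}&\text{if $\beta$ is a limit}.
\end{cases}
$$

Then $\alpha[k]<\alpha$ for $\alpha>0$. The *Hardy functions* are given by $H_0(n)=n$ and $H_\alpha(n)=H_{\alpha[n]}(n+1)$ for $\alpha>0$. For $d\ge2$, let

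$$
\mathcal F_d=\{F:\mathbb N\to\mathbb N:\ \exists\alpha<\omega_d\text{ such that }F(n)\le H_\alpha(n)\text{ for all large }n\}.
$$

Fact A.1 lists the properties of these classes that we use.

## 3 Instances with constant regret

The following is an analogue of Blackwell's theorem for the rate $1/T$.

**Theorem 3.1.** *Let $\mathcal X$ be compact and convex, let $\mathcal Y$ be a polytope, and let $\mathcal S=\{0\}$. The following are equivalent.*

*(i) $R(T)=O(1)$.*

*(ii) Every perfect halfspace is satisfiable.*

*(iii) There is a finite $A\subseteq\mathcal X$ such that each halfspace $\{v:\theta^\top v\le0\}$ is satisfied by a member of $A$.*

*These conditions are decidable if $\mathcal X$ is semialgebraic and all data are rational.*

*Proof.* (i)$\Rightarrow$(ii). Suppose that $R(T)\le W$ for all $T$. Then $K=\bigcap_TK_T$ is compact and contains $0$. For $x\in K$, the sets $\{p:\forall y,\ x+u(p,y)\in K_T\}$ are nonempty, compact and decreasing in $T$. Hence some $p$ has $x+u(p,y)\in K$ for all $y$. Now let $x$ be the lexicographic maximum of $K$ in a given basis. The corresponding $p$ has no lexicographically positive payoff.

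(ii)$\Rightarrow$(iii). Perfect halfspaces are exactly the convex cones that contain $0$ and precisely one of $v,-v$ for every $v\ne0$. Indeed, such a cone lies in a closed halfspace, so it contains the interior of that halfspace. One then applies induction on the boundary hyperplane.

Each defining requirement of such a cone involves at most three vectors. Thus the perfect halfspaces form a closed, hence compact, subset of the product space $\{0,1\}^{\mathbb R^d}$. Those satisfied by a fixed $p$ form a relatively open set, since only the $m$ vectors $u(p,j)$ need to be tested. By (ii) these sets form a cover, and a finite subcover gives $A$. Every closed halfspace through $0$ contains a perfect one, so (iii) follows.

(iii)$\Rightarrow$(i). Let $V$ be the set of nonzero vectors $u(p,j)$ with $p\in A$. Consider the zonotope $Z=\sum_{v\in V}[0,v]$, which contains $0$. Any vertex of $Z$ has the form

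$$
x=\sum_{v\in V:\ \theta^\top v>0}v
$$

for some $\theta$ orthogonal to no member of $V$. Choose $p\in A$ with $\theta^\top u(p,j)\le0$ for all $j$. None of these payoffs occurs in the sum, so $x+u(p,j)\in Z$. At any other point of $Z$, play the corresponding convex combination of the vertex actions. The player stays in $Z$ forever.

Finally, (ii) is a first-order sentence over the reals, so it is decidable by Fact A.2. $\square$

## 4 Instances with almost constant regret

We next show that condition (ii) can fail with almost no visible effect on the regret.

**Theorem 4.1.** *Let $d\ge2$ and $F\in\mathcal F_d$. There is a finite approachable instance with rational data and target $\{0\}\subset\mathbb R^d$ such that $F(n)<\tau(n)<\infty$ for all large $n$.*

Subsection 4.1 defines the games. Subsection 4.2 constructs the sets on which the player moves, and Subsection 4.3 gives her algorithm.

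### 4.1 The games

For $d\ge2$ and $s\ge1$, the game $\Gamma_{d,s}$ is as follows. The player chooses numbers $a_0,\dots,a_s\in[0,1]$ and vectors $v^{j,i}\in[-2,2]^d$ for $j\in[s]$ and $i\in[d]$, subject to

$$
a_0=1,\qquad a_s=0,\qquad
v^{j,i}_l\ge-a_j\ \ (l<i),\qquad
\sum_{i=1}^d v^{j,i}_i\ge\frac{a_{j-1}}4. \tag{4.1}
$$

The adversary chooses a pair $(j,i)$, or a mixture of pairs, and the payoff is $v^{j,i}$. The constraints are linear, so this is a finite instance. The adversary has $sd$ pure actions.

**Lemma 4.2.** *Every $\Gamma_{d,s}$ has unbounded regret.*

*Proof.* Given an action, let $j$ be the first index with $a_j=0$. Since $a_{j-1}>0$, some $i$ has $v^{j,i}_i>0$. The earlier coordinates of $v^{j,i}$ are nonnegative, so this payoff is lexicographically positive. Thus condition (ii) of Theorem 3.1 fails for the standard basis. $\square$

Our goal is the following bound.

**Proposition 4.3.** *Let $d\ge2$, $q\ge1$, and $\alpha=\omega_{d-1}(q)$. In $\Gamma_{d,q+2d}$, every integer $n\ge4$ satisfies*

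$$
R\big(2^{H_\alpha(n)-1}\big)\le n+2.
$$

For $d=3$ and $q=1$, the adversary has 21 actions and $\alpha=\omega^\omega$. By Fact A.1, the escape time of this game eventually exceeds every primitive recursive function.

### 4.2 Trees of scales

Call a set of positive integers $X=\{k_0<\dots<k_N\}$ *$\alpha$-short* if

$$
\alpha[k_0]\cdots[k_{t-1}]>0\qquad\text{for all }0\le t<N.
$$

For $t=0$, the left side means $\alpha$. For an integer $q$, being $q$-short means $N\le q$. The interval $\{n,\dots,H_\alpha(n)\}$ is $\alpha$-short by the definition of $H_\alpha$.

**Lemma 4.4.** *Let $X=\{k_0<\dots<k_N\}$ be $\omega^\beta$-short, with $N\ge1$. There is a tree on $\{0,\dots,N-1\}$, with root $0$ and parent map $\pi(t)<t$, such that*

- *each vertex $t$ has at most $k_t$ children; and*
- *for each path from the root, the corresponding numbers $k_t$ form a $\beta$-short set.*

*Proof.* Start from $\omega^\beta$ and apply $[k_0],\dots,[k_{N-1}]$ in turn. Step $t$ deletes the last term $\omega^{\gamma_t}$ of a nonzero ordinal. It creates at most $k_t$ terms $\omega^{\gamma_t[k_t]}$, and none if $\gamma_t=0$. For $t\ge1$, let $\pi(t)$ be the step that created the term deleted at step $t$. This gives the degree bound.

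Along a path $0=t_0<\dots<t_r$, we have $\gamma_{t_0}=\beta$ and $\gamma_{t_{l+1}}=\gamma_{t_l}[k_{t_l}]$. Also $\gamma_{t_l}>0$ for $l<r$, because $t_l$ has a child. This proves the second property. $\square$

Let $E\subset\mathbb R^d$ be finite and let $a,b\in(0,1]$. A point $x\in E$ has a *link from $a$ to $b$* if there are $x'\in E$ and $i\in[d]$ such that

$$
\|x'-x\|_\infty\le1,\qquad x'_i-x_i\ge a/2,\qquad x'_l-x_l\ge-b\quad(l<i).
$$

A *skip* of $X$ goes from $2^{-k_{t-1}}$ to $2^{-k_t}$ for some $t$, and imposes no condition on $x$. A *chain at $x$* is a possibly empty sequence of links and skips, each starting at the number where the previous one ends. All its links are based at the same point $x$.

**Lemma 4.5.** *Let $d,q\ge1$, and let $X=\{k_0<\dots<k_N\}$ be $\omega_{d-1}(q)$-short with $k_0\ge4$. There is a finite set $E\subset[-1,0]^d$ with the following properties.*

1. *First coordinates in $E$ lie in $[-1/16,0]$, and the value $0$ is attained.*
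2. *Every $x\in E$ has a chain from $2^{-k_0}$ to $2^{-k_N}$ of length at most $q+2(d-1)$. If $d\ge2$, the chain contains at most one skip.*

*Proof.* We use induction on $d$. For $d=1$, take $E=\{0\}$ and use all $N\le q$ skips. If $N=0$, the set $\{0\}$ works in every dimension.

Now let $d\ge2$ and $N\ge1$, and take the tree of Lemma 4.4. For $1\le t\le N$, let $X_t$ consist of the numbers $k_r$ along the path from the root to $t-1$. This set is $\omega_{d-2}(q)$-short. Let $E_t\subset[-1,0]^{d-1}$ be the set that induction provides for $X_t$, and put $E_0=\{0\}$. Define

$$
h_t=\sum_{1\le r<t}2^{-k_{\pi(r)}},
\qquad
E=\bigcup_{t=0}^N\Big\{\big(2^{-k_N}-2^{-k_t},\ z-h_te_1\big):z\in E_t\Big\}.
$$

We call the $t$th set in the union *slice $t$*. The degree bound gives

$$
h_t\le\sum_{k\ge4}k2^{-k}=5/8.
$$

Hence $E\subset[-1,0]^d$, and property 1 holds.

Fix a point $x$ in slice $t\ge1$. Its chain in $E_t$ runs from $2^{-k_0}$ to $2^{-k_{t-1}}$. The links of that chain remain links in $E$, because the new first coordinate is constant on a slice.

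Each skip of that chain goes from $2^{-k_{\pi(r)}}$ to $2^{-k_r}$ for some $1\le r<t$. We replace it by a link. Let $x'$ be a point of slice $r$ that comes from some $z\in E_r$ with $z_1=0$. Then

$$
x'_2-x_2\ge h_t-h_r\ge2^{-k_{\pi(r)}},
\qquad
x'_1-x_1=2^{-k_t}-2^{-k_r}\ge-2^{-k_r}.
$$

So we reach $2^{-k_{t-1}}$ using only links. One skip of $X$ then reaches $2^{-k_t}$. For $t=0$, the empty chain already reaches this number.

If $t=N$ we are done. Otherwise, moving to slice $t+1$ increases the first coordinate by $2^{-k_t}-2^{-k_{t+1}}\ge2^{-k_t}/2$. There are no earlier coordinates, so this is a link from $2^{-k_t}$ to $2^{-k_N}$. The chain has grown by at most two steps. $\square$

### 4.3 The player's algorithm and proof of Theorem 4.1

*Proof of Proposition 4.3.* Apply Lemma 4.5 to $X=\{n,\dots,H_\alpha(n)\}$ to obtain $E$. To handle the scales between $1$ and $2^{-n}$, let

$$
E'=\{(-2^{-t},-t,0,\dots,0):t=0,\dots,n\}.
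$$

If $t>0$, moving from point $t$ to point $t-1$ is a link from $1$ to $2^{-t}$. If $t<n$, moving to point $t+1$ is a link from $2^{-t}$ to $2^{-n}$. So every point of $E'$ has a chain of at most two links from $1$ to $2^{-n}$.

The Minkowski sum $Z=E'+E$ has $\ell_\infty$-diameter at most $n+1$. A link in either summand is a link in $Z$, since the other summand can be held fixed. Thus every $z\in Z$ has a chain from $1$ to $2^{-H_\alpha(n)}$ of length at most $s=q+2d$. It contains at most one skip, and a skip of $X$ only halves the current number.

Put $\varepsilon=2^{1-H_\alpha(n)}$ and delete the skip, if there is one. For each $z\in Z$ we obtain an integer $r\in[s]$, numbers $b_0=1,b_1,\dots,b_r\in(0,1]$ with $b_r\le\varepsilon$, points $z^j\in Z$, and indices $i_j$, such that for $j\in[r]$,

$$
\|z^j-z\|_\infty\le1,\qquad
(z^j-z)_{i_j}\ge b_{j-1}/4,\qquad
(z^j-z)_l\ge-b_j\quad(l<i_j). \tag{4.2}
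$$

The player uses these data as follows.

---

**Algorithm 1** Strategy for $\Gamma_{d,s}$

1. Start at any $z\in Z$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Take the data (4.2) at $z$. Set $a_j=b_j$ for $j<r$ and $a_j=0$ for $j\ge r$.
4. &emsp;Set $v^{j,i_j}=z^j-z$ for $j\le r$, and set all other vectors to $0$.
5. &emsp;Add $\varepsilon$ to the first $i_r-1$ coordinates of $v^{r,i_r}$. Play $(a,v)$.
6. &emsp;If the adversary picks $(j,i_j)$ with $j\le r$, replace $z$ by $z^j$.

---

By (4.2) and Line 5, every action played satisfies (4.1). In each round, the payoff differs from the change in $z$ by at most $\varepsilon$ in every coordinate. Hence $\|x_t\|_\infty\le n+1+\varepsilon t$, which is at most $n+2$ for $t\le1/\varepsilon$. $\square$

*Proof of Theorem 4.1.* By Fact A.1, there is a $q$ such that $\alpha=\omega_{d-1}(q)$ satisfies $F(n+2)\le H_\alpha(n)$ for all large $n$. In $\Gamma_{d,q+2d}$, Proposition 4.3 gives

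$$
\tau(n+2)>2^{H_\alpha(n)-1}\ge F(n+2).
$$

Lemma 4.2 shows that $\tau$ is finite. An unsatisfiable closed halfspace containing $0$ would force linear regret, which Proposition 4.3 rules out. The instance is therefore approachable by Blackwell's theorem. $\square$

For $\Gamma_{d,s}$, the relation $R(T)\le n$ expresses the feasibility of a rational linear program, with one action for each node of the game tree. It is a primitive recursive relation in $d,s,T,n$.

**Corollary 4.6.** *The following sentence is true but not provable in Peano arithmetic: for all $d\ge2$, $s\ge1$ and $n$, there is a $T$ such that $R(T)>n$ in $\Gamma_{d,s}$.*

*Proof.* Its truth is Lemma 4.2. Let $\tau_{d,s}$ be the escape time of $\Gamma_{d,s}$. If the sentence were provable, then $F(n)=\max_{d,s\le n}\tau_{d,s}(n)$ would be provably total. By Fact A.1, it would belong to some $\mathcal F_d$. The proof of Theorem 4.1 then gives an $s$ with $\tau_{d,s}(n)>F(n)$ for all large $n$, a contradiction. $\square$

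## 5 A matching lower bound on the regret

This section shows that Theorem 4.1 cannot be improved in any dimension.

**Theorem 5.1.** *Let $d\ge2$. Let $\mathcal X$ be compact, convex and semialgebraic, let $\mathcal Y$ be a polytope, and let $\mathcal S=\{0\}\subset\mathbb R^d$. Then either $R(T)=O(1)$ or $\tau\in\mathcal F_d$.*

Suppose that $R$ is unbounded. By Theorem 3.1, some perfect halfspace is unsatisfiable. A change of basis alters $R$ by a constant factor, which is harmless by Fact A.1. We may therefore assume that

$$
\text{for every $p\in\mathcal X$, some $u(p,j)$ is lexicographically positive.} \tag{5.1}
$$

### 5.1 A robust form of lexicographic positivity

**Lemma 5.2.** *There is an integer $C\ge2$ with the following property. Let $0<\delta\le1/2$ and $0<\delta'\le\delta^C$. Suppose that none of the $dm$ numbers $|u_i(p,j)|$ lies in $(\delta',\delta)$. Then some $i,j$ satisfy $u_i(p,j)\ge\delta$ and $|u_l(p,j)|\le\delta'$ for all $l<i$.*

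*Proof.* The arrays $(u_i(p,j))_{i,j}$ form a compact semialgebraic set $U$. For a set $I$ of positions, let $U_I\subseteq U$ consist of the arrays vanishing on $I$.

For sufficiently large $C$, any array in $U$ whose entries on $I$ have absolute value at most $\delta^C$ is at distance less than $\delta$ from $U_I$. If $U_I\ne\emptyset$, this follows from Fact A.2. If $U_I=\emptyset$, compactness shows that there is no such array. Choose one $C$ that works for all $I$.

Now let $I$ be the set of positions where $|u_i(p,j)|\le\delta'$. We obtain an action whose array vanishes on $I$ and has the same signs as that of $p$ elsewhere. Apply (5.1) to this action. $\square$

Set $\delta_k=2^{-C^k}$. Then $\delta_{k+1}=\delta_k^C$, and $\delta_{k+1}\le\delta_k/4$ for $k\ge1$.

### 5.2 Approximate lexicographic maxima

We need an ordinal descent that creates more copies than $[k]$ does. Let $g(k)=2k/\delta_k$. With the last term of the normal form displayed, define

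$$
0\langle k\rangle=0,\qquad
(\gamma+1)\langle k\rangle=\gamma,\qquad
(\gamma+\omega^\beta)\langle k\rangle=\gamma+\omega^{\beta\langle k\rangle}\cdot g(k)\quad(\beta>0).
$$

Again $\alpha\langle k\rangle<\alpha$ for $\alpha>0$. A finite set of integers is *$\alpha$-large* if applying $\langle k\rangle$ for its elements $k$, in increasing order, takes $\alpha$ to $0$.

**Lemma 5.3.** *Let $n\ge1$, let $X\subset[n,\infty)$ be $\omega^\beta$-large, and let $M:X\to[-n,n]$ be nonincreasing. There is a $\beta$-large $Y\subseteq X$ such that*

$$
M(k')-M(k'')\le\delta_k\qquad\text{whenever }k<k'\le k''\text{ belong to }Y.
$$

*Proof.* We use induction on $\beta$. For $\beta=0$, take $Y=\emptyset$.

Otherwise let $k=\min X$ and $\beta'=\beta\langle k\rangle$. The set $X\setminus\{k\}$ is $\omega^{\beta'}\cdot g(k)$-large. The descent eliminates these $g(k)$ terms one at a time, starting from the last. So $X\setminus\{k\}$ contains $g(k)$ successive blocks, each of them $\omega^{\beta'}$-large.

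Since $M$ is monotone, on some block it varies by at most $2n/g(k)\le\delta_k$. Induction gives a suitable $\beta'$-large subset $Y'$ of that block. Take $Y=\{k\}\cup Y'$. $\square$

**Lemma 5.4.** *Let $n,s\ge1$. Let $K\subseteq[-n,n]^d$ be nonempty and compact, and let $X\subset[n,\infty)$ be $\omega_{d-1}(s)$-large. There are $\mu\in\mathbb R^d$, $x^*\in K$ and $Y\subseteq X$ with $|Y|\ge s$ such that:*

1. *$x^*_i\ge\mu_i-\delta_{\max Y}$ for all $i$.*
2. *Let $k<k'$ belong to $Y$ and let $i\in[d]$. If $x\in K$ satisfies $x_l\ge\mu_l-\delta_{k'}$ for all $l<i$, then $x_i\le\mu_i+\delta_k$.*

*Proof.* We choose $\mu_1,\dots,\mu_d$ and sets $Y_1\supseteq\dots\supseteq Y_d$ in turn. Write

$$
K(i,k)=\{x\in K:x_l\ge\mu_l-\delta_k\text{ for all }l<i\}.
$$

We maintain that $Y_i$ is $\omega_{d-i}(s)$-large and that $K(i+1,\max Y_i)$ is nonempty.

Start with $Y_1=X$ and $\mu_1=\max_{x\in K}x_1$. Property 2 is then immediate for $i=1$.

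For $i\ge2$, the sets $K(i,k)$ with $k\in Y_{i-1}$ are nonempty, compact and decreasing in $k$. Hence $M(k)=\max\{x_i:x\in K(i,k)\}$ is nonincreasing. Apply Lemma 5.3 to obtain $Y_i$, and set $\mu_i=M(\max Y_i)$. A point attaining this maximum belongs to $K(i+1,\max Y_i)$. Moreover, $M(k')\le\mu_i+\delta_k$ for $k<k'$ in $Y_i$. This is property 2 for the index $i$, and it passes to subsets of $Y_i$.

Finally, take $Y=Y_d$ and any $x^*\in K(d+1,\max Y)$. The set $Y$ is $s$-large, so it has at least $s$ elements. $\square$

### 5.3 Proof of Theorem 5.1

Put $s=3dm+4$. Let $G(n)$ be the least integer such that $X=\{n,\dots,G(n)\}$ is $\omega_{d-1}(s)$-large. The descent defining $G$ is primitive recursive, so $G\in\mathcal F_d$ by Fact A.1. We will show that, for $n\ge1$,

$$
\tau(n)\le T:=n/\delta_{G(n)}=n\,2^{C^{G(n)}}.
$$

The right side is also in $\mathcal F_d$, so this proves the theorem.

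Suppose instead that $R(T)\le n$. Take the safe sets (2.1) with $W=n$, so that $0\in K_T$. Let

$$
K=\tfrac1T(K_1+\dots+K_T)\subseteq[-n,n]^d.
$$

Apply Lemma 5.4 to $K$ and $X$, and put $\eta=\delta_{\max Y}$. Note that $n/T\le\eta$.

Write $x^*=\frac1T\sum_tz_t$ with $z_t\in K_t$. Choose $p_t$ such that $z_t+u(p_t,j)\in K_{t-1}$ for all $j$, and let $p=\frac1T\sum_tp_t$. Then

$$
x^*+u(p,j)\in\tfrac1T(K_0+\dots+K_{T-1})\qquad\text{for all }j.
$$

Replacing the summand from $K_0$ by $0\in K_T$ shows that each $x^*+u(p,j)$ is within $\ell_\infty$-distance $\eta$ of $K$.

List $Y$ as $k_1<k_2<\cdots$. The $dm+1$ intervals $(\delta_{k_{r+3}},\delta_{k_r})$, for $r=1,4,\dots,3dm+1$, are disjoint. One of them contains none of the numbers $|u_i(p,j)|$. For that $r$, Lemma 5.2 gives $i,j$ with

$$
u_i(p,j)\ge\delta_{k_r},\qquad |u_l(p,j)|\le\delta_{k_{r+3}}\quad(l<i).
$$

Choose $x\in K$ within distance $\eta$ of $x^*+u(p,j)$. By property 1 of Lemma 5.4 and $\eta\le\delta_{k_{r+3}}$,

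$$
x_l\ge\mu_l-3\delta_{k_{r+3}}\ge\mu_l-\delta_{k_{r+2}}\quad(l<i),
\qquad
x_i\ge\mu_i+\delta_{k_r}-2\eta>\mu_i+\delta_{k_{r+1}}.
$$

This contradicts property 2 for the pair $k_{r+1}<k_{r+2}$. $\square$

## 6 Polyhedral targets and first-order bounds

Let $\mathcal S=\{z:Bz\le b\}$ be given by $r\ge2$ inequalities, and put $v(p,y)=Bu(p,y)-b$. The *interval regret* after $T$ rounds is

$$
\max_{1\le t_1\le t_2\le T}\ \max_{i\in[r]}\ \Big(\sum_{t=t_1}^{t_2}v_i(p_t,y_t)\Big)_+ .
$$

Say that $v$ has a *finite cover* if there is a finite $A\subseteq\mathcal X$ such that, for every $\theta\in\mathbb R^r_{\ge0}$, some $p\in A$ has $\theta^\top v(p,y)\le0$ for all $y$. For almost-fair games this is the piecewise property of [20]. The following corollaries are proved in Appendix B.

**Corollary 6.1.** *The minimax interval regret is bounded if and only if $v$ has a finite cover. If it is unbounded and $\mathcal X$ is semialgebraic, then its escape time belongs to $\mathcal F_r$.*

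Next, let $c:\mathcal X\times\mathcal Y\to[0,1]$ be a biaffine loss and let $L_T=\sum_{t\le T}c(p_t,y_t)$. A strategy has a *sublinear first-order bound* if its interval regret is always at most $\phi(L_T)$. Here $\phi$ is nondecreasing, does not depend on $T$, and satisfies $\phi(L)=o(L)$.

**Corollary 6.2.** *A strategy with a sublinear first-order bound exists if and only if $v-\varepsilon c\mathbf 1$ has a finite cover for every $\varepsilon>0$. This is decidable for finite instances with rational data.*

Finally, consider a finite zero-sum repeated game in which only the maximizer knows the state [3]. Let $V_T$ be the value of the total payoff over $T$ rounds. The game is *almost-fair* if the one-round game in which neither player knows the state has value $0$ for every prior.

**Corollary 6.3.** *Let $d\ge2$ and $F\in\mathcal F_d$. There is a finite almost-fair game with $d$ states such that, for every prior with full support, $V_T\to\infty$ while $V_{F(n)}\le n$ for all large $n$.*

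**Remark 6.4.** Corollary 6.1 is false if only initial segments are counted. Take $p\in[0,1]$, $y\in[-1,1]$, and

$$
v(p,y)=\big(-yp-p/2,\ \ y(1-p)-p/2\big).
$$

The action $p$ works for the weights $(1-\theta,\theta)$ exactly when $|\theta-p|\le p/2$. So there is no finite cover.

However, let $x$ be the cumulative payoff, put $\Phi=e^{x_1/9}+e^{x_2/9}$, and play $p=e^{x_2/9}/\Phi$. We have $(1-p)v_1+pv_2=-p/2$ and $(1-p)v_1^2+pv_2^2\le4p$. Since $e^z\le1+z+z^2$ for $z\le1$, each round multiplies $\Phi$ by at most $1-p/18+4p/81\le1$. Thus $x_1,x_2\le9\ln2$ at all times.

## Broader Impact

The results concern the mathematical limits of regret analysis, and we do not expect them to have a direct societal effect.

## A Standard facts

Let $I\Sigma_k$ denote Peano arithmetic with induction restricted to $\Sigma_k$ formulas.

**Fact A.1** (see [9, 12, 13, 16]). *Let $d\ge2$.*

1. *If $\alpha<\alpha'<\varepsilon_0$, then $H_\alpha(n)\le H_{\alpha'}(n)$ for all large $n$.*
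2. *A function belongs to $\mathcal F_d$ exactly when it is bounded by a provably total computable function of $I\Sigma_{d-1}$. Every provably total computable function of Peano arithmetic belongs to some $\mathcal F_d$.*
3. *The provably total computable functions of $I\Sigma_{d-1}$ include the primitive recursive functions and are closed under composition. For $d=2$ they are exactly the primitive recursive functions.*
4. *Let $h(n,t)$ be a primitive recursive function whose values are Cantor normal forms of ordinals at most a fixed $\alpha<\omega_d$. Then $n\mapsto\min\{t:h(n,t+1)\ge h(n,t)\}$ is provably total in $I\Sigma_{d-1}$.*

**Fact A.2** (Tarski; Łojasiewicz; see [8]). *The first-order theory of the ordered field of real numbers is decidable. If $U$ is compact and semialgebraic, and $f:U\to\mathbb R_{\ge0}$ is continuous and semialgebraic with a nonempty zero set, then there are $c,N>0$ such that $\operatorname{dist}(z,f^{-1}(0))^N\le cf(z)$ for all $z\in U$.*

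## B Proofs from Section 6

*Proof of Corollary 6.1.* Let $D$ bound $\|v\|_\infty$. Define an auxiliary instance with target $\{0\}\subset\mathbb R^r$. The player chooses $p\in\mathcal X$ and $\sigma_1,\dots,\sigma_m\in[0,D]^r$. The adversary mixes over $j\in[m]$, and action $j$ pays $v(p,j)+\sigma_j$. Let $\tilde R$ be the regret of this instance.

Since $\sigma_j\ge0$, a strategy for the auxiliary instance gives interval regret at most $2\tilde R(T)$. Conversely, given a strategy for the original instance, choose the $\sigma_j$ so that the state evolves as $x\mapsto(x+v(p,j))_+$. Each coordinate of the state is then a sum over an interval, possibly empty. So the minimax interval regret lies between $\tilde R(T)$ and $2\tilde R(T)$.

Condition (iii) of Theorem 3.1 for the auxiliary instance gives a finite cover of $v$, again because $\sigma_j\ge0$. Conversely, suppose that $v$ has a finite cover and let $\theta\in\mathbb R^r$. Use the action $p$ for the weights $\theta_+$, and set $\sigma_{j,i}=D$ if $\theta_i<0$ and $\sigma_{j,i}=0$ otherwise. Then

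$$
\theta^\top(v(p,j)+\sigma_j)\le\theta_+^\top v(p,j)\le0.
$$

Only finitely many actions arise in this way, so condition (iii) holds. Theorems 3.1 and 5.1 complete the proof. $\square$

*Proof of Corollary 6.2.* Suppose a strategy has the bound $\phi$, and fix $\varepsilon>0$. Choose $L>0$ with $\phi(L+1)\le\varepsilon L$. Restart the strategy whenever the loss since the last restart reaches $L$. On a complete phase, each coordinate of $v-\varepsilon c\mathbf 1$ has nonpositive sum. Any interval consists of complete phases and at most two partial ones. So $v-\varepsilon c\mathbf 1$ has interval regret at most $2\phi(L+1)$, and Corollary 6.1 gives a finite cover.

Conversely, suppose the finite covers exist. For each $i\ge1$, the proofs of Theorem 3.1 and Corollary 6.1 give a strategy whose interval regret for $v-c\mathbf 1/i$ never exceeds a constant $W_i$. Choose $0=\Lambda_1<\Lambda_2<\cdots$ tending to infinity, with $\Lambda_i\ge i(W_1+\dots+W_i)$ for $i\ge2$. Run a fresh copy of strategy $i$ while the total loss lies in $[\Lambda_i,\Lambda_{i+1})$.

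If the total loss $L$ lies in this range, then for every $l\ge1$ the interval regret is at most

$$
W_1+\dots+W_i+\Lambda_l+1+L/l.
$$

The sum of the $W$'s is at most $L/i$ when $i\ge2$. Taking the infimum over $l$ therefore gives a nondecreasing bound that is $o(L)$.

For decidability, write condition (ii) of Theorem 3.1 for the auxiliary instance of $v-\varepsilon c\mathbf 1$, quantify over $\varepsilon>0$, and apply Fact A.2. $\square$

*Proof of Corollary 6.3.* Take the instance from Theorem 4.1, and give the adversary an extra action *pass* with payoff $0$. This does not change the safe sets. Define a basis by $\theta^1=e_1-e_2-\dots-e_d$ and $\theta^k=e_k$ for $k\ge2$, so that $\sum_k\theta^k=e_1$.

In the repeated game, the uninformed player chooses a vertex $p$ of $\mathcal X$ and the informed player chooses an adversary action $j$. The payoff in state $k$ is $(\theta^k)^\top u(p,j)/d$. Let $R'(T)$ be the minimax value of $\max_{0\le t\le T}\max_k(\theta^k)^\top x_t/d$ in the approachability instance. Then $R'(T)\le R(T)$. We claim that every prior $\rho$ satisfies

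$$
(\min_k\rho_k)\,R'(T)\le V_T\le R'(T). \tag{B.1}
$$

For the upper bound, the uninformed player follows an optimal strategy for $R'(T)$, sampling vertices with the prescribed means. For the lower bound, fix any strategy of hers. Her expected actions against fixed sequences form a deterministic strategy. Hence there are a state $k$ and a sequence of length at most $T$ whose expected total payoff in that state is at least $R'(T)$. The informed player uses this sequence in state $k$ and passes at all other times. This proves (B.1), and $V_{F(n)}\le n$ follows for large $n$.

Next we show that $R'$ is unbounded. Otherwise, for some $W$, the construction (2.1) started from $K_0=\{x:(\theta^k)^\top x\le W\text{ for all }k\}$ gives a closed set containing $0$ in which the player can stay forever. Its intersection with $\{x_1\ge0\}$ is compact, because the $\theta^k$ form a basis and sum to $e_1$. The set therefore has a lexicographic maximum. The action used there has no lexicographically positive payoff, contradicting the proof of Lemma 4.2. Thus $V_T\to\infty$ for every prior with full support.

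Finally, passing shows that the value of the uninformed one-round game is nonnegative. It is at most $V_T/T\le R(T)/T$ for every $T$, since the informed player may ignore the state. By Proposition 4.3 this ratio has infimum $0$, so the game is almost-fair. $\square$
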